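# Contour integral series for optimal control of well-posed evolution equations on a finite interval

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the infinite-horizon linear quadratic regulator, with unit weights and distributed additive control, for a scalar constant-coefficient evolution PDE on a finite interval. Li, Fokas and Savla gave an integral representation and a feedback form of the optimal control for the reaction-diffusion equation with Dirichlet data, and left open the equations whose symbol is not real. We obtain both for every polynomial symbol and every set of two-point boundary conditions for which the uncontrolled problem generates a semigroup on $L^2$, with boundary data in $H^1$. The formula consists of explicit contour integrals and one geometric series of such integrals, whose ratio is at most $1/2$ for dissipative problems. We sum the series when the spatial operator is normal, and show that only then does the optimal gain commute with the uncontrolled dynamics. For Dirichlet-type conditions and order at least two, we determine exactly when the feedback kernel is Toeplitz plus Hankel. For parabolic equations, we show that away from the boundary the kernel is exponentially close to the whole-line kernel, uniformly in the length of the interval and in the boundary conditions.

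## 1. Introduction

The linear quadratic regulator (LQR) for a PDE is characterized by an optimality system [2] or by an operator Riccati equation [3]. Neither gives a formula for the control. On the whole line, Bamieh, Paganini and Dahleh [4] obtained one by solving a scalar LQR problem at each spatial frequency, and the resulting feedback is a convolution. On bounded domains with reflection symmetries, the method of images extends this approach [5], [6] and produces a Toeplitz plus Hankel kernel [6].

Li, Fokas and Savla [1] brought the unified transform [7], [8] to this problem. Their main results, Theorems 2 and 3 of [1], are a contour integral and a feedback form for the reaction-diffusion equation with inhomogeneous Dirichlet data. Their procedure needs two regions of the complex plane to overlap, and it needs the real and imaginary parts of the symbol to have common symmetries [1, Table I]. These requirements fail for the Airy equation and for advection-diffusion, respectively. Non-real symbols, and feedback forms beyond reaction-diffusion, are posed there as open problems.

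Li and Savla [9] later showed, by the Ehrenpreis–Palamodov principle, that the optimal pair has a complex integral representation in general. That argument does not construct the measures in the representation. Other explicit solutions rest on functions of a self-adjoint operator [10] or on first-order hyperbolic structure [11], [12].

Our approach has three steps.

1. We pose the optimality system for all real times and Fourier transform it in time. The unified transform solves the resulting problem explicitly. Its contour never meets the real axis, and no symmetry of the symbol is used.
2. We restore the initial condition by a Neumann series, which converges for every problem that is well posed in $L^2$. This gives the optimal control (Theorems 1 and 2) and its feedback form (Theorem 3).
3. We determine which features of [1] survive. The gain acts mode by mode only for normal operators (Theorem 4). Among Dirichlet-type problems, the Toeplitz plus Hankel structure is exceptional (Theorem 5). For parabolic problems, it is replaced by an exponential estimate (Theorem 6).

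The second step builds on known ideas. Recovering a Riccati solution from a spectral projection of the Hamiltonian is the sign function method of Roberts [13], studied for operators in [14], [15]. The operator $QP(I+QP)^{-1}$ that drives our series appears in the theory of normalized coprime factors [16]. What we add is its explicit evaluation from the symbol and the boundary conditions, the treatment of boundary data, and bounds that depend only on the growth of the semigroup. Exponential decay of perturbations in PDE control, uniformly in the domain size, was proved in [17] from stability estimates for the optimality system. Theorem 6 uses an estimate of that kind to measure the influence of the boundary conditions.

Section 2 states the problem and Section 3 treats an example. Sections 4 and 5 derive the representations on the real line and in the complex plane. Section 6 gives the feedback form, Section 7 studies its kernel, and Section 8 concludes.

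We close with notation. Let $X=L^2(0,L)$, let $H^n=H^n(0,L)$, and let $D=-i\partial_x$. The vector $\gamma f\in\mathbb C^{2n}$ lists $f^{(m)}(0)$ and $f^{(m)}(L)$ for $0\le m<n$. We write $k$ for real and $\kappa$ for complex spatial frequencies, and
$$\hat f(\kappa)=\int_0^Le^{-i\kappa x}f(x)\,dx,\qquad \tilde y(\tau)=\int_{\mathbb R}e^{-i\tau t}y(t)\,dt .$$
Integrals over $k$ are inverse Fourier transforms in $L^2$. Integrals over $\tau\in\mathbb R$ are Abel limits: insert $e^{-\varepsilon|\tau|}$ and let $\varepsilon\downarrow0$ in the norm of $X$. If $y\in L^2(\mathbb R;X)$ is bounded and piecewise continuous, the Poisson integral formula gives
$$\int e^{i\tau t}\tilde y(\tau)\frac{d\tau}{2\pi}=\frac{y(t+)+y(t-)}2. \tag{1}$$

## 2. Problem formulation

Let $w(\kappa)=\alpha_n\kappa^n+\dots+\alpha_0$ have complex coefficients, with $n\ge1$ and $\alpha_n\ne0$. Let $B$ be an $n\times2n$ matrix of rank $n$. We consider
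$$\phi_t+w(D)\phi=u,\qquad B\gamma\phi(t)=b(t),\qquad \phi(0)=\phi_0, \tag{2}$$
and minimize
$$J=\int_0^\infty\big(\|\phi(t)\|^2+\|u(t)\|^2\big)\,dt. \tag{3}$$
Set $w^\sharp(\kappa)=\overline{w(\bar\kappa)}$, $w_{\rm Re}=(w+w^\sharp)/2$ and $w_{\rm Im}=(w-w^\sharp)/2i$. For real $k$, put
$$\sigma=\sqrt{w_{\rm Re}^2+1},\qquad \hat p=\sigma-w_{\rm Re},\qquad \omega=w+\hat p .$$

Let $A$ be $w(D)$ on $\{f\in H^n:B\gamma f=0\}$. Its adjoint $A^*$ is $w^\sharp(D)$ on $\{g\in H^n:B_*\gamma g=0\}$. Here $B_*$ is the $n\times2n$ matrix of adjoint boundary conditions, found by integration by parts [18, Ch. VI].

**Assumption 1.** The operator $-A$ generates a $C_0$-semigroup on $X$. We fix $C_0\ge1$ and $a\in\mathbb R$ with $\|e^{-At}\|\le C_0e^{at}$.

**Assumption 2.** $\phi_0\in X$ and $b\in H^1(0,\infty;\mathbb C^n)$.

Both assumptions are in force throughout. Define
$$\mu=C_0^2\big(a+\sqrt{a^2+1}\big),\qquad \rho=\frac{\mu^2}{1+\mu^2}<1. \tag{4}$$
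We call the problem *dissipative* if we may take $C_0=1$ and $a=0$. Then $\mu=1$ and $\rho=1/2$.

**Remark 1.** Assumption 1 replaces the sign condition on $w$ and the count of boundary values in [1] by well-posedness itself. The boundary conditions may couple the two endpoints, and the system may be unstable. Assumption 2 includes the smooth, eventually vanishing data of [1].

**Example 1.** The advection-diffusion equation $\phi_t=\phi_{xx}-\nu\phi_x-c\phi+u$, with real $\nu$ and $c$, has $w=\kappa^2+i\nu\kappa+c$. With Dirichlet conditions we may take $C_0=1$ and $a=-c-\pi^2/L^2$. Theorems 2 and 3 of [1] concern $\nu=0$, $c\geq0$.

**Example 2.** The Airy equation $\phi_t=\phi_{xxx}+u$ has $w=i\kappa^3$. Prescribe $\phi(0,t)$, $\phi_x(0,t)$ and $\phi(L,t)$. Then $\operatorname{Re}\langle Af,f\rangle=|f'(L)|^2/2$ and $\operatorname{Re}\langle A^*g,g\rangle=|g'(0)|^2/2$, so the problem is dissipative.

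Solutions of (2) are understood in the usual mild sense. Choose a polynomial $\ell(t)$ in $x$, depending linearly on $b(t)$, with $B\gamma\ell=b$, and put $h=-\ell_t-w(D)\ell$. Then $\phi=\ell+z$, where $z$ is the mild solution of $z'+Az=u+h$ with $z(0)=\phi_0-\ell(0)$.

The proofs use the nonnegative Riccati operators $P$ for $A$ and $Q$ for $A^*$ (Lemma 4 in the Appendix). They do not appear in the formulas for the control. With $F=A+P$ and $G=A^*+Q$, they satisfy
$$A^*P+PF=I\ \text{ on }\operatorname{dom}A,\qquad AQ+QG=I\ \text{ on }\operatorname{dom}A^*. \tag{5}$$
The semigroups $e^{-Ft}$ and $e^{-Gt}$ are exponentially stable. Moreover,
$$\|P\|\le\mu,\qquad \|Q\|\le\mu. \tag{6}$$
Indeed, take $b=0$ and $u=-\theta\phi$ with $\theta=a+\sqrt{a^2+1}$. The cost is at most $C_0^2(1+\theta^2)\|\phi_0\|^2/(2\theta-2a)=\mu\|\phi_0\|^2$. The same argument applies to $A^*$.

## 3. Motivating example: the transport equation

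Consider $\phi_t+\phi_x=u$ with $\phi(0,t)=0$. The gain obtained frequency by frequency is $\hat p\equiv1$. However, each characteristic carries a finite-horizon scalar problem, as in [12], and the optimal control is $u=-\tanh(L-x)\,\phi$. This gain is not Toeplitz plus Hankel.

Now follow a whole characteristic, including its part in negative time. The optimality system along it is $\phi'=u$, $u'=\phi$, with $\phi=0$ at the inflow and $u=0$ at the outflow. Let $\phi$ jump by $f$ at time $0$, when the characteristic is at the point $x$, and keep $u$ continuous. The states just before and just after the jump are $-Mf$ and $f-Mf$, where
$$M=\frac{\sinh x\,\sinh(L-x)}{\cosh L}\in[0,\tfrac12). \tag{7}$$
The jump $\sum_{m\ge0}M^m\phi_0$ therefore produces the initial state $\phi_0$, and the solution for $t>0$ is optimal.

In general, the problem on the whole time axis is still explicitly solvable, and the series still converges.

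## 4. Integral representation on the real line

For $\tau\in\mathbb R$, $f\in X$ and $\beta\in\mathbb C^n$, consider the transformed optimality system
$$\begin{aligned}(w(D)+i\tau)\Phi-U&=f,& B\gamma\Phi&=\beta,\\ (w^\sharp(D)-i\tau)U+\Phi&=0,& B_*\gamma U&=0.\end{aligned} \tag{8}$$

**Lemma 1.** Problem (8) has a unique solution $\Phi[f,\beta],\,U[f,\beta]\in H^n$.

*Proof.* If $f=0$ and $\beta=0$, then
$$\|U\|^2=\langle(A+i\tau)\Phi,U\rangle=\langle\Phi,(A^*-i\tau)U\rangle=-\|\Phi\|^2,$$
so both functions vanish. The differential equations have a $2n$-dimensional affine space of solutions, and there are $2n$ boundary conditions. Hence uniqueness implies existence. ∎

Extend $b$ evenly to $\mathbb R$, so that $\tilde b(\tau)=2\int_0^\infty b(t)\cos\tau t\,dt$.

**Theorem 1.** Under Assumptions 1 and 2, define
$$Mf=\frac f2-\int\Phi[f,0]\frac{d\tau}{2\pi},\qquad d=\phi_0-\int\Phi[0,\tilde b(\tau)]\frac{d\tau}{2\pi}. \tag{9}$$
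Then $\|M^m\|\le\mu^2\rho^{m-1}$ for $m\ge1$, so $\psi=\sum_{m\ge0}M^md$ converges in $X$. The unique minimizer of (3) subject to (2) is given, for $t>0$, by
$$\phi^*(t)=\int e^{i\tau t}\Phi[\psi,\tilde b(\tau)]\frac{d\tau}{2\pi},\qquad u^*(t)=\int e^{i\tau t}U[\psi,\tilde b(\tau)]\frac{d\tau}{2\pi}. \tag{10}$$
If $\psi$ is replaced by the sum of its first $r$ terms, the pair (10) changes by at most $\mu^{1/2}\rho^r\|d\|$ in $L^2(0,\infty;X\times X)$.

*Proof.* *Step 1: response to a jump.* Put $Y=P^{1/2}QP^{1/2}$. By (6), $0\le Y\le\mu^2$. The operator $I+QP$ has the inverse $I-QP^{1/2}(I+Y)^{-1}P^{1/2}$. For $f\in X$, let $f_+=(I+QP)^{-1}f$ and define
$$(\phi^{[f]},u^{[f]})(t)=\begin{cases}\big(e^{-Ft}f_+,\ -Pe^{-Ft}f_+\big),&t>0,\\[2pt] \big(-Qe^{Gt}Pf_+,\ -e^{Gt}Pf_+\big),&t<0.\end{cases} \tag{11}$$
The Fourier transforms of these functions are $\Phi=y_1-Qy_2$ and $U=-Py_1-y_2$, where
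$$y_1=(F+i\tau)^{-1}f_+,\qquad y_2=(G-i\tau)^{-1}Pf_+ .$$
We have $\Phi\in\operatorname{dom}A$ and $U\in\operatorname{dom}A^*$, and (5) gives
$$(A+i\tau)\Phi-U=(F+i\tau)y_1+Q(G-i\tau)y_2=f_++QPf_+=f,$$
$$(A^*-i\tau)U+\Phi=P(F+i\tau)y_1-(G-i\tau)y_2=0.$$
So these transforms are $\Phi[f,0]$ and $U[f,0]$. Applying (1) at $t=0$, we obtain
$$M=QP(I+QP)^{-1},\qquad \phi^{[f]}(0+)=(I-M)f. \tag{12}$$

*Step 2: convergence.* Let $Z=Y(I+Y)^{-1}$, so that $0\le Z\le\rho$. From (12),
$$P^{1/2}M=ZP^{1/2},\qquad M^m=QP^{1/2}(I+Y)^{-1}Z^{m-1}P^{1/2}. \tag{13}$$
This proves the bound on $\|M^m\|$. It follows that $(I-M)\psi=d$.

*Step 3: response to the boundary data.* The functions $\ell$ and $h$, formed from the extended $b$, belong to $L^2(\mathbb R;X)$. Define
$$\xi(t)=\int_t^\infty e^{-F^*(s-t)}(\ell+Ph)(s)\,ds,\qquad z(t)=\int_{-\infty}^te^{-F(t-s)}(h-\xi)(s)\,ds,$$
$$\phi^b=\ell+z,\qquad u^b=-Pz-\xi. \tag{14}$$
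These functions are bounded, continuous and square integrable. Since $z'+Az=u^b+h$ in the mild sense, the pair $(\phi^b,u^b)$ satisfies the equation and the boundary conditions in (2).

For almost every $\tau$, we have $(F+i\tau)\tilde z=\tilde h-\tilde\xi$ and $(F^*-i\tau)\tilde\xi=\tilde\ell+P\tilde h$. The first relation gives $(w(D)+i\tau)\tilde\phi^b=\tilde u^b$ and $B\gamma\tilde\phi^b=\tilde b$. Together with (5), the two relations give $\tilde u^b\in\operatorname{dom}A^*$ and
$$(A^*-i\tau)\tilde u^b=-\tilde z+P(\tilde h-\tilde\xi)-(\tilde\ell+P\tilde h-P\tilde\xi)=-\tilde\phi^b .$$
So the transforms are $\Phi[0,\tilde b]$ and $U[0,\tilde b]$, and $d=\phi_0-\phi^b(0)$.

*Step 4: optimality.* By the preceding steps, the pair in (10) is $(\phi^{[\psi]}+\phi^b,\ u^{[\psi]}+u^b)$. Its state at $t=0+$ is $d+\phi^b(0)=\phi_0$, so it solves (2).

Let $(y,q)$ be the difference between another solution of finite cost and this pair, extended by zero to $t<0$. Then
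$$y(t)=\int_0^te^{-F(t-s)}(q+Py)(s)\,ds .$$
Hence $\tilde y\in\operatorname{dom}A$ and $(A+i\tau)\tilde y=\tilde q$ almost everywhere. With $\Phi=\Phi[\psi,\tilde b]$ and $U=U[\psi,\tilde b]$,
$$\langle\Phi,\tilde y\rangle+\langle U,\tilde q\rangle=\langle\Phi+(A^*-i\tau)U,\tilde y\rangle=0.$$
By Plancherel's theorem, the cost of the competitor exceeds that of (10) by $\int_0^\infty(\|y\|^2+\|q\|^2)\,dt$. This proves optimality and uniqueness.

Finally, truncation changes $\psi$ by $(I-M)^{-1}M^rd$. It therefore changes (10) by the optimal pair with $b=0$ and initial state $M^rd$. By (13), the squared norm of that pair is $\|P^{1/2}M^rd\|^2\le\mu\rho^{2r}\|d\|^2$. ∎

**Remark 2.** The maximum of (7) tends to $1/2$ as $L\to\infty$. So the ratio $1/2$ for this series cannot be improved over the class of dissipative problems.

## 5. Integral representation in the complex plane

We now solve (8) explicitly.

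### 5.1 General procedure

**The global relation.** As in [1], [8], define polynomials $c_m$, of exact degree $n-1-m$, by
$$\sum_{m=0}^{n-1}c_m(\kappa)(il)^m=i\,\frac{w(\kappa)-w(l)}{\kappa-l}.$$
Let $\check c_m$ be defined in the same way from $w^\sharp$. Integration by parts gives
$$\widehat{w(D)f}(\kappa)=w(\kappa)\hat f(\kappa)+\sum_mc_m(\kappa)\big[f^{(m)}(0)-e^{-i\kappa L}f^{(m)}(L)\big].$$
Transforming the two differential equations in (8) and eliminating $\hat\Phi$, we find
$$\chi(\kappa,\tau)\,\hat U(\kappa)=-\hat f(\kappa)+N_0(\kappa)-e^{-i\kappa L}N_L(\kappa), \tag{15}$$
where
$$\chi(\kappa,\tau)=(w+i\tau)(w^\sharp-i\tau)+1=(\tau+w_{\rm Im})^2+w_{\rm Re}^2+1,$$
$$N_e(\kappa)=\sum_{m=0}^{n-1}\Big[c_m(\kappa)\,\Phi^{(m)}(e)-(w(\kappa)+i\tau)\,\check c_m(\kappa)\,U^{(m)}(e)\Big],\qquad e\in\{0,L\}.$$

For real $\tau$, the polynomial $\chi(\cdot,\tau)$ has $2n$ roots $\kappa_j(\tau)$. None is real, because $\chi\ge1$ on $\mathbb R^2$. As a polynomial in $\tau$, $\chi$ is a monic quadratic with discriminant $-4(w_{\rm Re}^2+1)\not\equiv0$, so it has no repeated factor. The roots $\kappa_j$ are therefore distinct for all but finitely many $\tau$, and we discard those values. The roots trace the contour
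$$\Gamma=\{\kappa\in\mathbb C:\chi(\kappa,\tau)=0\text{ for some }\tau\in\mathbb R\}.$$

**Elimination of unknown boundary values.** Evaluating (15) at the roots gives the linear system
$$N_0(\kappa_j)-e^{-i\kappa_jL}N_L(\kappa_j)=\hat f(\kappa_j)\quad(1\le j\le2n),\qquad B\gamma\Phi=\beta,\qquad B_*\gamma U=0. \tag{16}$$

**Lemma 2.** System (16) determines the vector $(\gamma\Phi,\gamma U)\in\mathbb C^{4n}$ uniquely.

*Proof.* Take $f=0$ and $\beta=0$. The polynomials $c_m$ and $(w+i\tau)\check c_m$ have the degrees $0,1,\dots,2n-1$, each occurring once. By Vandermonde's theorem, the first $2n$ equations are linearly independent, so their solutions form a space of dimension $2n$.

By (15), this space contains the boundary values of all solutions of the homogeneous differential equations in (8). These also form a space of dimension $2n$, so the two spaces coincide. A solution of (16) thus comes from a solution of the homogeneous problem (8), which is zero by Lemma 1. ∎

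**Contour deformation.** Solve (16) by Cramer's rule, form $N_0$ and $N_L$, and set
$$V[f,\beta](x,\tau)=i\sum_{\operatorname{Im}\kappa_j>0}\frac{e^{i\kappa_jx}N_0(\kappa_j)}{\partial_\kappa\chi(\kappa_j,\tau)}+i\sum_{\operatorname{Im}\kappa_j<0}\frac{e^{i\kappa_j(x-L)}N_L(\kappa_j)}{\partial_\kappa\chi(\kappa_j,\tau)}. \tag{17}$$
Divide (15) by $\chi$ and invert the Fourier transform. Both $N_0/\chi$ and $N_L/\chi$ are proper rational functions of $\kappa$. For $0<x<L$, we close the contour upward for the first and downward for the second. This gives
$$U[f,\beta]=-\int\frac{e^{ikx}\hat f(k)}{\chi(k,\tau)}\frac{dk}{2\pi}+V[f,\beta],\qquad \Phi[f,\beta]=(i\tau-w^\sharp(D))\,U[f,\beta]. \tag{18}$$

### 5.2 The optimal control

**Theorem 2.** Under Assumptions 1 and 2, the optimal control for $t>0$ is
$$u^*(x,t)=-\int e^{ikx-\omega(k)t}\,\frac{\hat\psi(k)}{2\sigma(k)}\frac{dk}{2\pi}+\int e^{i\tau t}\,V[\psi,\tilde b(\tau)](x,\tau)\frac{d\tau}{2\pi}. \tag{19}$$
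Here $V$ is given by (16)–(17), $\psi=\sum_{m\ge0}M^md$, and
$$Mf=\int e^{ikx}\frac{\hat p(k)}{2\sigma(k)}\hat f(k)\frac{dk}{2\pi}+\int(w^\sharp(D)-i\tau)V[f,0]\frac{d\tau}{2\pi}, \tag{20}$$
$$d=\phi_0+\int(w^\sharp(D)-i\tau)V[0,\tilde b(\tau)]\frac{d\tau}{2\pi}. \tag{21}$$
The series converges geometrically, with ratio at most $\rho$.

*Proof.* Insert (18) into (9) and (10). For fixed real $k$, the function $1/\chi(k,\tau)$ is the time transform of $e^{-iw_{\rm Im}t-\sigma|t|}/2\sigma$. The function $(w^\sharp(k)-i\tau)/\chi(k,\tau)$ is the time transform of
$$\frac{\sigma+w_{\rm Re}}{2\sigma}\,e^{-\omega t}\quad(t>0),\qquad -\frac{\sigma-w_{\rm Re}}{2\sigma}\,e^{\bar\omega t}\quad(t<0).$$
The mean value of the latter at $t=0$ is $w_{\rm Re}/2\sigma$.

Both functions of $t$ are bounded by $1$, and so are their Poisson integrals. By dominated convergence in $L^2(dk)$, the Abel limits may be taken under the $k$-integrals. The Abel limits of the terms containing $V$ then exist by subtraction. Since $\frac12-w_{\rm Re}/2\sigma=\hat p/2\sigma$, we obtain (19)–(21). ∎

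Only the given data enter (19). Its second term is an integral along $\Gamma$, parametrized by $\tau$. When $w_{\rm Im}=0$, the contour $\Gamma$ is the set where $w^2\le-1$, which is a system of branch cuts for $\omega$.

**Example 3.** For Example 1 with Dirichlet data $\beta=(\beta_0,\beta_L)$, the adjoint conditions are $U(0)=U(L)=0$, and
$$\chi=(\kappa^2+c)^2+(\tau+\nu\kappa)^2+1,\qquad N_e(\kappa)=(i\kappa-\nu)\beta_e+\Phi'(e)-(w(\kappa)+i\tau)U'(e).$$
So (16) is a $4\times4$ system. For Example 2, the roots solve $\kappa^3=-\tau\pm i$, the contour is $\operatorname{Im}\kappa^3=\pm1$, and (16) reduces to a $6\times6$ system.

## 6. Optimal control in feedback form

Define
$$Wf=\int e^{ikx}\frac{\hat f(k)}{2\sigma(k)}\frac{dk}{2\pi}-\int V[f,0]\frac{d\tau}{2\pi},\qquad P_r=\sum_{m=0}^{r-1}WM^m .$$
Recall that $\phi^b$ and $u^b$ are the inverse time transforms of $(i\tau-w^\sharp(D))V[0,\tilde b]$ and $V[0,\tilde b]$.

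**Theorem 3.** Under Assumptions 1 and 2, the optimal control has the feedback form
$$u^*(t)=-P\phi^*(t)+\big(u^b(t)+P\phi^b(t)\big),\qquad P=\sum_{m=0}^\infty WM^m. \tag{22}$$
The additive term depends only on the given data $b$ on $[t,\infty)$. The partial sums are self-adjoint and satisfy
$$(1-\rho^r)P\le P_r\le P .$$
If $b=0$ and $\mu\rho^r<1$, the feedback $u=-P_r\phi$ has cost at most $J^*/(1-\mu^2\rho^{2r})$, where $J^*$ is the optimal cost. For dissipative problems this bound is $J^*/(1-4^{-r})$.

*Proof.* The computation in the proof of Theorem 2, at $t=0$, gives $Wf=-u^{[f]}(0)$. By (11) and (12), $W=P(I-M)$. Hence, by (13),
$$P_r=P(I-M^r)=P^{1/2}(I-Z^r)P^{1/2}.$$
This proves the series for $P$ and the two-sided bound.

For $t>0$ we have $u^{[\psi]}=-P\phi^{[\psi]}$, which gives (22). By (14), the additive term equals $P\ell(t)-\xi(t)$, and so involves $b$ only on $[t,\infty)$.

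Let $b=0$, and let $J_T$ be the cost on $[0,T]$ of the feedback $-P_r$. Differentiate $\langle P\phi,\phi\rangle$ and use (5), first for $\phi_0\in\operatorname{dom}A$ and then by density. This gives
$$J_T=\langle P\phi_0,\phi_0\rangle-\langle P\phi(T),\phi(T)\rangle+\int_0^T\|(P-P_r)\phi\|^2dt\le J^*+\mu^2\rho^{2r}J_T .$$
Now let $T\to\infty$. ∎

**Remark 3.** For Example 1 with $L=\pi$ and $c=0$, we have $\mu=\sqrt2-1$ and $\rho<0.15$. The single term $W$ is then within $0.4\%$ of the optimal cost at every advection speed.

The next result identifies the problems that can be solved mode by mode, as in [1]. For these problems the series is not needed.

**Theorem 4.** Under Assumptions 1 and 2, $P$ commutes with $e^{-At}$ for all $t\ge0$ if and only if $A$ is normal. In that case, let $e_m$ be an orthonormal eigenbasis with $Ae_m=\lambda_me_m$. Then
$$Pe_m=p_me_m,\qquad p_m=\sqrt{(\operatorname{Re}\lambda_m)^2+1}-\operatorname{Re}\lambda_m .$$
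Moreover, as distributions on $(0,L)\times(0,\infty)$,
$$\phi^*=\phi^b+2\big(\partial_t+iw_{\rm Im}(D)\big)u^{[d]},\qquad u^*=(\partial_t+w(D))\phi^*, \tag{23}$$
where $u^{[d]}$ is the right side of (19) with $(\psi,\tilde b)$ replaced by $(d,0)$.

*Proof.* The operator $A$ has compact resolvent, since $\operatorname{dom}A\subset H^n$.

Suppose that $A$ is normal. It then has an orthonormal eigenbasis, and $\operatorname{Re}\lambda_m\ge-a$. The diagonal operator with entries $p_m$ is bounded and nonnegative, and it solves both equations in (5). So it equals both $P$ and $Q$, and it commutes with the semigroup.

Put $\sigma_m=p_m+\operatorname{Re}\lambda_m$, so that $1+p_m^2=2p_m\sigma_m$. By (11), for $t>0$,
$$u^{[d]}=-\sum_m\frac{e^{-(\sigma_m+i\operatorname{Im}\lambda_m)t}}{2\sigma_m}\langle d,e_m\rangle e_m .$$
Since $A^*e_m=\bar\lambda_me_m$, we have $w_{\rm Im}(D)e_m=(\operatorname{Im}\lambda_m)e_m$. Therefore
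$$2(\partial_t+iw_{\rm Im}(D))u^{[d]}=e^{-Ft}d=\phi^*-\phi^b .$$

Conversely, suppose that $P$ commutes with the semigroup. A nonzero initial state has positive cost, so $P$ is injective. Hence $X$ is the orthogonal sum of the spectral subspaces $X_j$ of $P$ for the intervals $(2^{-j-1}\mu,2^{-j}\mu]$, $j\ge0$. These subspaces reduce $A$.

On $X_j$, the operator $P$ is invertible, commutes with $A$, and maps the domain of $A$ onto itself. There, (5) gives $A^*\supset P^{-1}-P-A$. So $S=A-\frac12(P^{-1}-P)$ is skew-symmetric on $X_j$. It has compact resolvent, so its resolvent set meets both the left and the right half-plane. Thus $S$ is skew-adjoint. It commutes with $P^{-1}-P$, so $A$ is normal on each $X_j$, and hence on $X$. ∎

**Remark 4.** In the normal case, put $v_m=\lambda_m\langle\ell,e_m\rangle-\langle w(D)\ell,e_m\rangle$. Integrating by parts in the formula for $\xi$ turns (22) into
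$$\langle u^*(t),e_m\rangle=-p_m\langle\phi^*(t),e_m\rangle-p_m\int_t^\infty e^{-(\bar\lambda_m+p_m)(s-t)}v_m(s)\,ds .$$
For reaction-diffusion with Dirichlet data $(g_0,h_0)$, we have $v_m=\sqrt{2/L}\,(\pi m/L)\big(g_0-(-1)^mh_0\big)$. This is the sine series solution of [1].

The operator $A$ is not normal in Example 2, or in Example 1 with $\nu\ne0$. Nor is it normal for the heat equation with a non-real Robin coefficient, although $w_{\rm Im}=0$ there. For these problems no mode-by-mode gain is optimal.

## 7. Structure of the feedback kernel

### 7.1 Toeplitz plus Hankel kernels

Let $K(x,y)$ be the distribution kernel of $P$. We call it *Toeplitz plus Hankel* if
$$K(x,y)=\mathcal T(x-y)+\mathcal H(x+y)$$
for distributions $\mathcal T$ on $(-L,L)$ and $\mathcal H$ on $(0,2L)$.

Boundary conditions are of *Dirichlet type* if they prescribe $\partial_x^m\phi(0,t)$ for $m<n_0$ and $\partial_x^m\phi(L,t)$ for $m<n-n_0$, where $|2n_0-n|\le1$. The adjoint conditions have the same form, with $n_0$ and $n-n_0$ exchanged.

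**Theorem 5.** Let $n\ge2$, and let the boundary conditions be of Dirichlet type and satisfy Assumption 1. Then $K$ is Toeplitz plus Hankel if and only if one of the following holds:

1. $n=2$ and $\alpha_1=0$;
2. $n$ is even and $w_{\rm Re}$ is constant.

In particular, the structure fails for Example 1 with $\nu\ne0$, for Example 2, and for $w=\kappa^n$ with clamped ends and even $n\ge4$.

*Proof.* In case 1 the eigenfunctions are sines, and Theorem 4 gives
$$K=\frac1L\sum_{m\ge1}p_m\Big[\cos\frac{\pi m(x-y)}L-\cos\frac{\pi m(x+y)}L\Big].$$
In case 2, $A+A^*$ is a scalar, so $P=\hat pI$.

Conversely, suppose that $K$ is Toeplitz plus Hankel and that case 1 does not hold. We first show that, possibly after reflecting the interval,
$$(Pf)(0)=(Pf)'(0)=(Pf)(L)=0\qquad\text{for all }f\in C_c^\infty(0,L). \tag{24}$$
For $n\ge3$ this follows from $Pf\in\operatorname{dom}A^*$. For $n=2$, the form of $K$ gives $D^2Pf=PD^2f$. Also, $P$ maps $\operatorname{dom}A=\operatorname{dom}A^*$ into itself. Now evaluate
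$$w^\sharp(D)Pf+Pw(D)f+P^2f=f \tag{25}$$
at $x=0$. Every term vanishes except $\bar\alpha_1(DPf)(0)$. Since $\alpha_1\ne0$, (24) follows.

The first two conditions in (24) say that $\mathcal T(-y)+\mathcal H(y)=0$ and $\mathcal T'(-y)+\mathcal H'(y)=0$ on $(0,L)$. After moving a constant between the two terms, we get $\mathcal T=0$ on $(-L,0)$ and $\mathcal H=0$ on $(0,L)$. So $K$ vanishes on the triangle $x<y$, $x+y<L$. By self-adjointness it also vanishes on $y<x$, $x+y<L$, which gives $\mathcal T=0$ on $(0,L)$. The last condition in (24) then gives $\mathcal H=0$ on $(L,2L)$.

Thus $\mathcal T$ is supported at $0$ and $\mathcal H$ is supported at $L$. Since $P$ is bounded, no derivatives of delta functions occur, and
$$P=s_0I+s_1R,\qquad (Rf)(x)=f(L-x).$$
As $P$ is nonnegative and injective, $s_0$ and $s_1$ are real and $s_0>|s_1|$.

Apply (25) to functions supported in $(0,L/2)$, and separate the two halves of the interval. We obtain the polynomial identities
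$$2s_0w_{\rm Re}(\kappa)+s_0^2+s_1^2=1,\qquad s_1\big(w^\sharp(-\kappa)+w(\kappa)+2s_0\big)=0.$$
The first shows that $w_{\rm Re}$ is constant. If $s_1\ne0$, the second at $\kappa=0$ gives $w_{\rm Re}=-s_0$. Then $s_1^2=1+s_0^2$, which contradicts $s_0>|s_1|$. So $P=s_0I$, and hence $\operatorname{dom}A\subset\operatorname{dom}A^*$. This forces $n_0=n-n_0$, which is case 2. ∎

### 7.2 Parabolic equations

In this subsection $n$ is even, $\operatorname{Re}\alpha_n>0$ and $b=0$. For an initial state $f$, let $(\phi_f^*,u_f^*)$ be the optimal pair on the interval. The optimal pair and the feedback kernel on the whole line [4] are
$$\phi_f^\infty=e^{-\omega(D)t}f,\qquad u_f^\infty=-\hat p(D)\phi_f^\infty,\qquad K_\infty(x)=\int e^{ikx}\hat p(k)\frac{dk}{2\pi}.$$
Let $\eta_*$ be the distance from $\Gamma$ to the real axis. Write
$$|x|_L=\min(x,L-x),\qquad \|f\|_\eta=\int_0^Le^{-\eta|y|_L}|f(y)|\,dy .$$

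**Theorem 6.** Let $n$ be even and $\operatorname{Re}\alpha_n>0$. Then $\eta_*>0$. For each $0<\eta<\eta_*$ there is a constant $C$, depending only on $w$ and $\eta$, such that the following hold for all $L>4$ and all boundary conditions satisfying Assumption 1.

1. For $f\in C_c^\infty(2,L-2)$,
$$\|(\phi_f^*,u_f^*)-(\phi_f^\infty,u_f^\infty)\|_{L^2((0,L)\times(0,\infty))}\le C\|f\|_\eta .$$
2. On $(2,L-2)^2$ the kernel $K$ is a function, and almost everywhere
$$|K(x,y)-K_\infty(x-y)|\le Ce^{-\eta(|x|_L+|y|_L)} .$$

For every such $w$ and every $\eta>\eta_*$, statement 1 fails for periodic boundary conditions.

**Lemma 3.** The distance $\eta_*$ is positive. The function $\omega$ extends analytically to the strip $|\operatorname{Im}\kappa|<\eta_*$, with $\operatorname{Re}\omega>0$, and $\operatorname{Re}\omega\to0$ along some sequence converging to a point $\kappa_*$ on its boundary. For $0<\eta<\eta_*$ and $j\ge0$, there are $C,\delta>0$ such that
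$$|\partial_x^j\phi_f^\infty(x,t)|+|\partial_x^ju_f^\infty(x,t)|\le Ce^{-\delta t}\int e^{-\eta|x-y|}|f(y)|\,dy \tag{26}$$
whenever $f\in C_c^\infty(\mathbb R)$ and $\operatorname{dist}(x,\operatorname{supp}f)\ge1$.

*Proof.* A point $\kappa$ lies on $\Gamma$ exactly when $(w+s)(w^\sharp-s)+1$ has a purely imaginary root $s$. Let $\Sigma=\{|\kappa|\ge R_0,\ |\operatorname{Im}\kappa|\le\theta|\operatorname{Re}\kappa|\}$, with $\theta$ small and $R_0$ large. On $\Sigma$, the real parts of $w$ and $w^\sharp$ are at least a positive multiple of $|\kappa|^n$. Also,
$$\hat p=w_{\rm Re}\Big(\sqrt{1+w_{\rm Re}^{-2}}-1\Big)=O(|\kappa|^{-n}).$$
The two roots, $-w-\hat p$ and $w^\sharp+\hat p$, therefore lie in opposite open half-planes. So the closed set $\Gamma$ avoids $\Sigma\cup\mathbb R$, and $\eta_*$ is positive and attained.

Throughout the strip, one root stays in each half-plane. The left root is simple, hence analytic, and we call it $-\omega(\kappa)$. The right root is $\overline{\omega(\bar\kappa)}$. Approaching a nearest point of $\Gamma$, or its conjugate, gives the required sequence.

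Fix $\eta<\eta'<\eta_*$. On $\Sigma\cup\{|\operatorname{Im}\kappa|\le\eta'\}$, the function $\hat p=\omega-w$ is bounded and $\operatorname{Re}\omega\ge\delta(1+|\kappa|^n)$ for some $\delta>0$. For some $\varepsilon>0$, this set contains the discs of radius $\varepsilon(1+|k|)$ about $k\pm i\eta$ for all real $k$.

The convolution kernels needed for (26) are $\int e^{ikx}(ik)^jq(k)e^{-\omega(k)t}dk/2\pi$, with $q=1$ or $q=-\hat p$. Shift the contour to $\operatorname{Im}\kappa=\eta\operatorname{sgn}x$ and integrate by parts $j+2$ times. For $|x|\ge1$, Cauchy's estimates bound the new integrand by $Ce^{-\delta t-\eta|x|}(1+|k|)^{-2}$. This proves (26). ∎

*Proof of Theorem 6.* Choose a smooth cutoff $\zeta$, equal to $0$ for $|x|_L\le\frac12$ and to $1$ for $|x|_L\ge1$, with derivatives bounded independently of $L$. Let $\Lambda=\{|x|_L\le1\}\times(0,\infty)$. The functions $z=\zeta\phi_f^\infty$ and $v=\zeta u_f^\infty$ satisfy all homogeneous boundary conditions, and
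$$z'+Az-v=E_1:=[w(D),\zeta]\phi_f^\infty,\qquad v'-A^*v-z=E_2:=-[w^\sharp(D),\zeta]u_f^\infty .$$
The errors $E_1,E_2$ are supported in $\Lambda$. By (26), the $L^2(\Lambda)$ norms of $E_1$, $E_2$, $\phi_f^\infty$ and $u_f^\infty$ are at most $C\|f\|_\eta$.

Since $f\in\operatorname{dom}A$, the pair $(\phi_f^*,u_f^*)=(e^{-Ft}f,-Pe^{-Ft}f)$ is a classical solution of the same system with zero right sides. Put $y=z-\phi_f^*$ and $q=v-u_f^*$. Then $y(0)=0$ and
$$\frac d{dt}\langle y,q\rangle=\|y\|^2+\|q\|^2+\langle E_1,q\rangle+\langle y,E_2\rangle .$$
Both functions decay exponentially in time. Integrating gives $\|(y,q)\|_{L^2}\le\|(E_1,E_2)\|_{L^2}$, and statement 1 follows.

Next, let $g\in C_c^\infty(2,L-2)$. Then
$$\frac d{dt}\big(\langle v,\phi_g^*\rangle-\langle z,u_g^*\rangle\big)=\langle E_2,\phi_g^*\rangle-\langle E_1,u_g^*\rangle .$$
At $t=0$ the expression in parentheses equals $\langle(P-\hat p(D))f,g\rangle$. By statement 1 and (26), the $L^2(\Lambda)$ norm of $(\phi_g^*,u_g^*)$ is at most $C\|g\|_\eta$. Integrating in time gives
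$$|\langle(P-\hat p(D))f,g\rangle|\le C\|f\|_\eta\|g\|_\eta .$$
A bounded sesquilinear form on $L^1\times L^1$ has an $L^\infty$ kernel, so statement 2 follows.

For periodic conditions, $A$ is normal. By Theorem 4 and Poisson summation, $\phi_f^*$ is the $L$-periodization of $\phi_f^\infty$. Suppose that statement 1 held for some $\eta>\eta_*$, and fix $f\in C_c^\infty(0,1)$ with $\hat f(\kappa_*)\ne0$.

Apply statement 1 to $f(\cdot-y)$ with $y\ge2$, restrict its left side to $x$ near $L$, and let $L\to\infty$. By (26), only one translate in the periodization survives. Fatou's lemma gives
$$\|\phi_f^\infty\|_{L^2((-\infty,-y)\times(0,\infty))}\le Ce^{-\eta y}.$$
Placing $f$ near the right endpoint gives the corresponding bound on the other side. Therefore
$$\int_{\mathbb R}e^{\eta_*|x|}\,\|\phi_f^\infty(x,\cdot)\|_{L^2(0,\infty)}\,dx<\infty .$$
For $|\operatorname{Im}\kappa|<\eta_*$, this integral bounds the $L^2(0,\infty)$ norm of the spatial transform $e^{-\omega(\kappa)t}\hat f(\kappa)$. So $|\hat f(\kappa)|^2/\operatorname{Re}\omega(\kappa)$ is bounded in the strip. This contradicts Lemma 3 as $\kappa\to\kappa_*$. ∎

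**Remark 5.** For reaction-diffusion with $c\ge0$, we have $\eta_*^2=(c+\sqrt{c^2+1})/2$, which increases with $c$. For Example 1 with $c=0$ and $|\nu|\ge\sqrt2$, the identity $\chi(iy,0)=y^4-\nu^2y^2+1$ gives $\eta_*\le\sqrt2/|\nu|$. Strong advection thus lets the boundary influence the optimal trajectories over long distances, although $K_\infty$ does not depend on $\nu$.

## 8. Conclusions

We obtained an integral representation and a feedback form of the infinite-horizon optimal control for every scalar constant-coefficient two-point problem that is well posed in $L^2$. This includes the non-real symbols left open in [1]. The mode-by-mode solution of [1] is optimal exactly for normal operators. Among Dirichlet-type problems of order at least two, its Toeplitz plus Hankel kernel occurs only in the two cases of Theorem 5.

For non-normal operators our formula contains a geometric series, and we do not know whether a finite formula exists in general. Finite horizons, non-scalar weights, and the extension of Theorem 5 to all boundary conditions are not treated here.

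## Appendix

We use the following standard result. It is the case of [3, Theorems 6.2.4 and 6.2.7] in which the input and output operators are the identity, so that stabilizability and detectability are automatic.

**Lemma 4.** Let $-A$ generate a $C_0$-semigroup on a Hilbert space. There is a unique bounded self-adjoint $P\ge0$ such that $P(\operatorname{dom}A)\subset\operatorname{dom}A^*$ and
$$A^*Pf+PAf+P^2f=f,\qquad f\in\operatorname{dom}A .$$
The semigroup $e^{-(A+P)t}$ is exponentially stable. For $\phi'+A\phi=u$ with $\phi(0)=\phi_0$, the minimum of (3) is $\langle P\phi_0,\phi_0\rangle$, and it is attained by $u=-P\phi$.
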